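\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\DeclareMathOperator{\plu}{plu}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\topC}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Random Dictatorship Beats Distortion 3 on the Right Shortlist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and each voter ranks the candidates by distance. Random Dictatorship, which elects the favorite of a uniformly random voter, has distortion $3$. Charikar, Ramakrishnan, Wang, and Wu ran it on a shortlist of candidates computed from the pairwise vote counts, but they went below $3$ only after mixing this rule with Maximal Lotteries. We ask whether a good shortlist is enough by itself.

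It is. From the full rankings, one can deterministically compute in polynomial time a set of candidates on which Random Dictatorship has distortion at most $3-10^{-9}$. The set may be large. The only random step is the choice of one voter, so this also answers a question of Charikar et al.\ about minimal randomness.

The pairwise vote counts do not suffice to find such a set. When the number of candidates is unrestricted, every deterministic way of computing the shortlist from these counts has distortion at least $3$. Even if the shortlist is drawn from a distribution determined by these counts, independently of the dictator, the distortion exceeds $2.564$. This last class contains the $2.753$ rule of Charikar et al.
\end{abstract}

\section{Introduction}

An election involves two decisions: who appears on the ballot, and how the ballots are counted. Work on \emph{metric distortion} \cite{ABEPS18} usually concentrates on the second. Voters and candidates are points of a metric space, and the social cost of a candidate is its average distance to the voters. A voting rule sees only the voters' rankings. Its distortion is the worst-case ratio between the expected social cost of its winner and the smallest social cost of a candidate.

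\paragraph{The barrier of 3.} The best deterministic rules have distortion $3$ \cite{ABEPS18,GHS20,KK22}, and so does Random Dictatorship \cite{AP17,FFG16}. Charikar, Ramakrishnan, Wang, and Wu \cite{CRWW24} gave the first rule that improves on $3$ by a constant, with distortion $2.753$. The bound has since dropped to $5/2$ \cite{Fra26,Ye26}, to $2.1441$ \cite{Sha26}, and to $2.1248$ \cite{CFH26}, against a lower bound of $2.1126$ \cite{CR22}. Each of these rules takes some or all of its winning probabilities from the equilibrium of a game.

\paragraph{Striking candidates from the ballot.} Under Random Dictatorship, a candidate's chance of winning is simply its share of the vote. Read as a fractional rule, it divides seats or money in proportion to votes. We can keep this way of counting and still influence the outcome, by first choosing a \emph{shortlist} and letting everyone vote for her favorite on it.

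This idea appears twice in \cite{CRWW24}. The rule RaDiUS shortlists the weighted uncovered set, and a second rule shortlists a quasi-kernel of the supermajority graph. That paper proves that RaDiUS has distortion at least $3$ for every value of its parameter. This leaves open whether the fault lies with that shortlist or with the whole approach.

\begin{question}\label{q:main}
Does every election have a shortlist on which Random Dictatorship has distortion at most $3-\varepsilon$, for an absolute constant $\varepsilon>0$? If so, what must we know about the election to find one?
\end{question}

The difficulty is that we choose only which candidates may win, while the voters set the probabilities. A candidate that we would like to elect occasionally may take almost all of the vote once it is admitted. The answer is nevertheless positive.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given the voters' rankings, outputs a shortlist on which Random Dictatorship has distortion at most $3-10^{-9}$.
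\end{theorem}

The discussion section of \cite{CRWW24} asks whether $3$ can be beaten with very little randomness, and suggests two meanings for this: a lottery over two candidates, or the sampling of one voter. Seddighin and Seddighin \cite{SS26} recently settled the first. Theorem~\ref{thm:main} settles the second. The sampled voter does not serve as a seed for some other lottery; her favorite on the shortlist wins. The improvement over $3$ is tiny, and we have not optimized it.

The shortlists of \cite{CRWW24} depend only on the \emph{weighted tournament}, which records the fraction of voters on each side of each pairwise comparison. We show that this dependence is the reason they cannot succeed alone. Both bounds below are worst-case over all numbers of voters and candidates.

\begin{theorem}\label{thm:det}
If the shortlist is a deterministic function of the weighted tournament, then Random Dictatorship on the shortlist has distortion at least $3$.
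\end{theorem}

This is tight, since we can shortlist everyone. Randomizing the shortlist does help. A draw from a maximal lottery is a shortlist of size one, so the $2.753$ rule of \cite{CRWW24} is Random Dictatorship on a random shortlist computed from the tournament. No rule of this form can reach $5/2$.

\begin{theorem}\label{thm:rand}
Let $\theta^*\approx0.7822$ be the solution in $(\frac12,1)$ of $\theta\ln\frac{\theta}{1-\theta}=1$. If the shortlist is drawn, independently of the dictator, from a distribution determined by the weighted tournament, then the distortion is at least $1+2\theta^*>2.564$.
\end{theorem}

\subsection{Our Techniques and Voting Rule}

\paragraph{A partial veto.} We start from the Simultaneous Veto process of Kizilkaya and Kempe \cite{KK23}, in which voters wear down the plurality scores of the candidates they like least. At every stage, Random Dictatorship on the surviving candidates has distortion at most $3$. The part of a survivor's vote that equals its remaining score is paid for as in the usual analysis of Random Dictatorship. The rest, which we call its \emph{net share}, is paid for by the vetoes. We stop when a few candidates can first collect a constant net share. This gives a constant saving whenever the shortlist contains a candidate close to the optimum.

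\paragraph{Readmitting candidates.} If the whole shortlist is far from the optimum, an excluded candidate might beat each of its members almost unanimously. Admitting that candidate need not help, since another may beat it in turn. We give each candidate a \emph{penalty} that measures how far the vetoes have moved past it. We then readmit a few candidates of penalty at most $\gamma$ that hold their own against all other such candidates. This costs $\gamma$, but only on the small fraction of the vote that they receive. In return, a challenger must now have penalty above $\gamma$, which saves $\gamma$ on the entire vote.

\paragraph{Polarizing candidates.} For the lower bounds, we let each voter move a sparse random set of candidates to the top of her ranking, in an order of our choice. The tournament can be made independent of this order. Yet on any long shortlist, the dictator almost always picks one of the members that come first in it. We apply this to tournaments in which each candidate on the shortlist forces the rule to admit slightly weaker ones as well.

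\subsection{Further Related Work}

Cai, Gao, Ramakrishnan, and Wang \cite{CGRW26} beat $3$ with a uniform lottery over a list of constant length, and Jia and Peng \cite{JP26} brought the length down to $164$. The two-candidate lottery of \cite{SS26} improves on $3$ by the reciprocal of a tower of exponentials. In these works the designer sets the probabilities. Theorem~\ref{thm:main} is incomparable with them: our probabilities must be vote shares, but our support is not bounded.

Several of our ingredients come from earlier work. Stopping a veto process early goes back to $k$-Round Plurality Veto \cite{KK22}. The $5/2$ bound of Frank \cite{Fra26} and Ye \cite{Ye26} uses the intermediate states of Simultaneous Veto, and the zero-penalty case of our Lemma~\ref{lem:veto} is essentially in \cite{Fra26}. The closest relative of the full lemma is the repair lemma of \cite{SS26}, which trades the slack of a cut for a nearly perfect matching certificate. That paper also combines vetoes with ideas from undominated sets. Peters \cite{Pet26} showed that some form of undominatedness is necessary for beating $3$.

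Goel, Krishnaswamy, and Munagala \cite{GKM17} proved a lower bound of $3$ for rules that see only the tournament. It does not imply Theorem~\ref{thm:det}, because the dictator's vote carries further information. Our use of polarizing candidates generalizes the lower bound instance for RaDiUS in \cite{CRWW24}.

\section{Preliminaries and Notation}

\paragraph{Elections.} An election has a set $V$ of $n$ voters and a finite set $C$ of candidates. Voter $v$ has a strict ranking $\succ_v$, with first choice $\topC(v)$. We write $\E_v$ and $\Pr_v$ for a uniformly random voter. As in \cite{CRWW24}, $s_{\mathcal P}$ is the fraction of voters whose rankings satisfy $\mathcal P$. For example, $s_{I\succ M}$ is the fraction who rank all of $I$ above all of $M$, and it is $0$ if the two sets meet. In particular $s_{i\succ i}=0$. The weighted tournament is the array $(s_{i\succ j})_{i,j\in C}$, and $\plu(j)$ is the fraction of voters who rank $j$ first. For a vector $y$ indexed by candidates, $y(A)=\sum_{j\in A}y_j$. We write $[a]_+=\max(a,0)$.

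We use one outside result, due to Charikar, Lassota, Ramakrishnan, Vetta, and Wang.

\begin{proposition}[\cite{CLRVW25}]\label{prop:undom}
For every election and every $k\ge1$, there is a set $A$ of at most $k$ candidates such that $s_{c\succ A}\le 10/k$ for every candidate $c$.
\end{proposition}

\paragraph{Shortlists and distortion.} A pseudometric $d$ on $V\cup C$ is \emph{consistent} with the election if $i\succ_v j$ implies $d(i,v)\le d(j,v)$. Let $\SC(j)=\E_v[d(j,v)]$, and let $i^*$ minimize $\SC$. A \emph{shortlist} is a nonempty set $M\subseteq C$. Random Dictatorship on $M$ elects $j$ with probability $p_j$, the fraction of voters whose favorite in $M$ is $j$. Its distortion is at most $D$ if $\sum_jp_j\SC(j)\le D\cdot\SC(i^*)$ for every consistent $d$. A rule has distortion at most $D$ if this holds in every election, in expectation over $M$ if $M$ is random.

\paragraph{Level sets.} We use the integral form of the biased metric framework \cite{CR22,CRWW24}. Given a consistent metric, let
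\[
x_j=d(j,i^*),\qquad \delta_v=2d(v,i^*),\qquad I_t=\{j:x_j\le t\},\qquad J_t=C\setminus I_t
\]
for $t\ge0$. Given a shortlist as well, let
\[
r(t)=\Pr_v[\delta_v>t],\quad \ell(t)=\sum_jp_j\,s_{I_t\succ j},\quad R=\int_0^\infty r(t)\,dt=2\SC(i^*),\quad L=\int_0^\infty\ell(t)\,dt.
\]

\begin{proposition}\label{prop:levels}
If $j\succeq_v k$, then $x_j\le x_k+\delta_v$. Moreover, $\plu(J_t)\le r(t)$ for all $t$, and $\sum_jp_j\SC(j)\le\SC(i^*)+L$.
\end{proposition}

\begin{proof}
If $j\succeq_v k$, then $d(j,v)\le d(k,v)\le x_k+d(i^*,v)$. Adding $d(i^*,v)$ gives the first statement. Taking $j=\topC(v)$ and $k=i^*$ gives the second. The same inequality shows that $d(j,v)-d(i^*,v)\le\min\{x_k:j\succeq_vk\}$. This minimum exceeds $t$ exactly when $I_t\succ_vj$, so $\SC(j)-\SC(i^*)\le\int_0^\infty s_{I_t\succ j}\,dt$.
\end{proof}

Thus, if $L\le(1-\varepsilon)R$ for all consistent metrics, the distortion is at most $3-2\varepsilon$.

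\section{Vetoes and Penalties}\label{sec:veto}

We run the process of \cite{KK23} and remove candidates one at a time.

\begin{framed}
\begin{center}\textbf{Simultaneous Veto with Checkpoints}\end{center}
\begin{itemize}
\item At time $0$, candidate $j$ has score $w_j=\plu(j)$. The \emph{active set} $T$ consists of the candidates with positive score.
\item While all active candidates have positive score, time advances, and each voter lowers the score of her least favorite active candidate at rate $1/n$.
\item Whenever an active candidate has score $0$, the process is at a \emph{checkpoint}. To continue, remove one such candidate from $T$.
\end{itemize}
\end{framed}

Several checkpoints may occur at the same time. At a checkpoint with time $\tau$, we have $\tau>0$, and the scores are supported on $T$ and sum to $1-\tau$. At the last checkpoint, $\tau=1$ and $|T|=1$. The definitions in the rest of this section refer to a fixed checkpoint.

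\paragraph{Penalties.} Let $b_v(z)$ be the candidate whose score $v$ lowers at time $z$. For $z$ uniform in $[0,\tau]$, define
\[
\psi_v(j)=\Pr_z[b_v(z)\succ_vj]\qquad\text{and}\qquad f_v(I)=\Pr_z[b_v(z)\in I].
\]
The \emph{penalty} of $j$ is $\psi(j)=\E_v[\psi_v(j)]$. Active candidates have penalty $0$. As time passes, $b_v(z)$ only moves up $v$'s ranking, so penalties never decrease from one checkpoint to the next.

\begin{lemma}\label{lem:veto}
Every nonempty $I\subseteq C$ contains a candidate $c$ such that, for all voters $v$ and candidates $j$,
\[
\one[I\succ_vj]\le 1-f_v(I)+\psi_v(j)-\psi_v(c).
\]
\end{lemma}

\begin{proof}
Let $c$ be a member of $I$ that stays active longest, or any member if none was ever active. Fix a time $z$ and let $b=b_v(z)$. We claim that
\[
\one[b\in I]+\one[b\succ_vc]\le 1-\one[I\succ_vj]+\one[b\succ_vj].
\]
If $b\in I$, then $c$ is active at time $z$, and so $c\succeq_vb$. Hence the left side is at most $1$. If it equals $1$ and $I\succ_vj$, then either $b\in I$ or $b\succ_vc\succ_vj$. In both cases $b\succ_vj$. This proves the claim, and averaging over $z$ proves the lemma.
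\end{proof}

\paragraph{Net shares.} Give voter $v$ the weight $\omega_v=1-w_{\topC(v)}/\plu(\topC(v))\in[0,1]$. A voter of weight less than $1$ has an active first choice, and she votes for it on every shortlist $M\supseteq T$. On such a shortlist, the \emph{net share} of $j\in M$ is therefore
\begin{equation}\label{eq:net}
q_j:=p_j-w_j=\E_v\big[\omega_v\cdot\one[\text{$v$'s favorite in $M$ is $j$}]\big].
\end{equation}
Net shares are nonnegative and sum to $\tau$. We set $q_j=0$ outside $M$.

Say that a candidate $a$ \emph{attracts} $v$ if $a\succeq_vj$ for all $j\in T$. Let $U(A)$ be the set of voters attracted by some member of $A$, and let
\[
\net(A)=\E_v\big[\omega_v\cdot\one[v\in U(A)]\big].
\]
This function is monotone and subadditive. On the shortlist $T\cup A$, the voters who choose a member of $A$ are exactly those in $U(A)$, so $q(A)=\net(A)$.

\section{Random Dictatorship after a Partial Veto}

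Fix $\sigma=\frac1{100}$ and $\gamma=5\cdot10^{-8}$. A candidate is \emph{eligible} at a checkpoint if its penalty is at most $\gamma$. An eligible candidate need not be anyone's first choice.

\begin{framed}
\begin{center}\textbf{Random Dictatorship after a Partial Veto}\end{center}
\begin{itemize}
\item Stop at the first checkpoint at which $\net(A)\ge\sigma$ for some set $A$ of at most $40$ eligible candidates.
\item Let $A_1$ maximize $\net$ among sets of at most $40$ eligible candidates. Let $U'$ be the set of voters of weight $1$ in $U(A_1)$.
\item Choose a set $A_2$ of at most $40$ eligible candidates such that, for every eligible $c$, at most $|U'|/4$ voters of $U'$ rank $c$ above all of $A_2$.
\item Run Random Dictatorship on $M=T\cup A_1\cup A_2$.
\end{itemize}
\end{framed}

The first step succeeds, because at the last checkpoint the single active candidate has net share $1$. The set $A_2$ exists by Proposition~\ref{prop:undom}, applied to the voters $U'$ and the eligible candidates. (If $U'$ is empty, take $A_2=\varnothing$.) There are at most $|C|$ checkpoints, and between two of them the common denominator of the scores and times grows by a factor polynomial in $n$. The sets $A_1$ and $A_2$ can be found by enumeration. Hence $M$ can be computed in polynomial time.

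From now on, all notation refers to the checkpoint at which the rule stops. Write $A=A_1\cup A_2$ and $N=\net(A_1)$.

\subsection{Properties of the Shortlist}

\begin{lemma}\label{lem:short}
The shortlist has the following properties.
\begin{enumerate}[label=(\Roman*)]
\item $\sigma\le N\le q(A)\le\tau$.\label{P1}
\item $s_{c\succ M}\le\frac{11}{40}N$ for every eligible candidate $c$.\label{P2}
\item $p(M\setminus T)\le3\sigma$.\label{P3}
\end{enumerate}
\end{lemma}

\begin{proof}
Property \ref{P1} follows from the stopping condition and the monotonicity of $\net$.

For \ref{P2}, we first show that $\net(A_1\cup\{c\})-N\le N/40$. If $|A_1|<40$, the difference is $0$ by maximality. Otherwise, some $a\in A_1$ has $N-\net(A_1\setminus\{a\})\le N/40$, since these $40$ differences count disjoint sets of voters. Replacing $a$ by $c$ cannot increase $\net$, which gives the bound. Now, a voter who ranks $c$ above all of $M$ is attracted by $c$. She also has weight $1$, because her first choice is not active. Such voters outside $U(A_1)$ thus make up at most an $N/40$ fraction of the electorate. Those inside $U(A_1)$ belong to $U'$, and they make up at most an $|U'|/(4n)\le N/4$ fraction.

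For \ref{P3}, if we stop at the first checkpoint, then $T$ contains every first choice and $p(M\setminus T)=0$. Otherwise, let $T\cup\{b\}$ be the active set at the previous checkpoint, and let $\net'$ be the function $\net$ there. At that checkpoint, all members of $X=(A\setminus T)\cup\{b\}$ were eligible and had score $0$. A voter whose favorite in $M$ lies outside $T$ has her favorite in $T\cup X$ inside $X$. Therefore
\[
p(M\setminus T)\le\net'(X)\le\net'(A_1\setminus T)+\net'(A_2\setminus T)+\net'(\{b\}).
\]
Each of the three terms is less than $\sigma$, since the rule did not stop there.
\end{proof}

\subsection{The Saving at One Level}

Fix a consistent metric, and let $\xi=\min_{j\in M}x_j$ be the distance from the optimum to the shortlist. Let $e(t)=1-\E_v[f_v(I_t)]$ be the fraction of the vetoes that were cast against $J_t$. It is nonincreasing in $t$, and
\begin{equation}\label{eq:plu}
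\plu(J_t)=\tau e(t)+w(J_t).
\end{equation}
We separate the cost of the penalties from the rest of the analysis by defining the \emph{saving}
\[
g(t)=r(t)-\ell(t)+\sum_{j\in J_t}p_j\psi(j).
\]
Penalties vanish on $T$ and are at most $\gamma$ on $M$. Integrating over $t$ gives
\begin{equation}\label{eq:total}
R-L\ge\int_0^\infty g(t)\,dt-\gamma\sum_{j\in M\setminus T}p_jx_j.
\end{equation}

\begin{lemma}\label{lem:level}
Fix $t\ge0$, and write $I,J,e,r,g$ for their values at $t$. Let $\Delta=r-\plu(J)+(1-e)w(J)$, which is nonnegative. Then:
\begin{enumerate}[label=(\alph*)]
\item $g\ge e\cdot q(I)\ge0$;\label{Ga}
\item $g\ge\Delta+\frac1{80}\big[N-s_{I\succ M}-(1-e)\big]_+^2$;\label{Gb}
\item if $t<\xi$, then $g\ge\min_{c\in I}\psi(c)$.\label{Gc}
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in M$ and $v\in V$, let
\[
y_{v,j}=1-f_v(I)-\one[I\succ_vj]+\psi_v(j)\one[j\in J],\qquad y_j=\E_v[y_{v,j}].
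\]
If $j\in I$, then $y_{v,j}=1-f_v(I)\ge0$ and $y_j=e$. If $j\in J$, then $y_{v,j}\ge\psi_v(c)\ge0$, where $c\in I$ is given by Lemma~\ref{lem:veto}.

By definition, $g=r-e+\sum_{j\in M}p_jy_j$. Substituting $p_j=q_j+w_j$ and $w(I)=1-\tau-w(J)$, and then using \eqref{eq:plu}, we get
\begin{equation}\label{eq:identity}
g=\Delta+\sum_{j\in M}q_jy_j+\sum_{j\in M\cap J}w_jy_j.
\end{equation}
Every term on the right is nonnegative. Keeping the terms with $j\in I$ gives \ref{Ga}. If $t<\xi$, then $M\subseteq J$, and the two sums add up to at least $\psi(c)$. This gives \ref{Gc}.

For \ref{Gb}, define for each $j\in A$
\[
m_j=\E_v\big[\omega_v\,(1-f_v(I))\cdot\one[\text{$v$'s favorite in $M$ is $j$, and not $I\succ_vj$}]\big].
\]
Then $m_j\le q_j$ by \eqref{eq:net}. Also $m_j\le y_j$, because $y_{v,j}$ is always nonnegative and is at least $1-f_v(I)$ for the voters counted in $m_j$. A voter ranks $I$ above her favorite in $M$ exactly when $I\succ_vM$, so
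\[
\sum_{j\in A}m_j\ge q(A)-s_{I\succ M}-\E_v[f_v(I)]\ge N-s_{I\succ M}-(1-e).
\]
Since $|A|\le80$, Cauchy--Schwarz gives $\sum_{j\in A}q_jy_j\ge\sum_{j\in A}m_j^2\ge\frac1{80}(\sum_{j\in A}m_j)^2$. Now \ref{Gb} follows from \eqref{eq:identity}.
\end{proof}

\subsection{Adding Up the Levels}

We find a saving in two ranges of $t$. In the first, $I_t$ is still far from the shortlist.

\begin{claim}\label{cl:low}
If $0\le t<\xi/2$, then $g(t)\ge\gamma$.
\end{claim}

\begin{proof}
Suppose that $g<\gamma$. By Lemma~\ref{lem:level}\ref{Gc}, $I$ contains an eligible candidate $c$. A voter with $\delta_v\le t$ ranks $c$ above all of $M$, since $j\succeq_vc$ would give $x_j\le2t<\xi$. Hence both $1-r$ and $s_{I\succ M}$ are at most $s_{c\succ M}$, which is at most $\frac{11}{40}N$ by \ref{P2}.

As $I$ contains no active candidate, $\plu(I)=\tau(1-e)$ and $w(J)=1-\tau$. It follows that
\[
1-e=\plu(I)+(1-e)w(J)=(1-r)+\Delta\le\tfrac{11}{40}N+\gamma,
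\]
where we used $\Delta\le g$. So $N-s_{I\succ M}-(1-e)\ge0.45\sigma-\gamma\ge0.004$. Lemma~\ref{lem:level}\ref{Gb} now gives $g\ge0.004^2/80=2\cdot10^{-7}>\gamma$, a contradiction.
\end{proof}

In the second range, $I_t$ meets the shortlist. Here a small saving at level $t$ forces some net share into $I_{t+\xi}$, which produces a saving at level $t+\xi$.

\begin{claim}\label{cl:high}
If $t\ge\xi$ and $e(t+\xi)\ge\sigma/2$, then $g(t)+g(t+\xi)\ge\sigma^3/4$.
\end{claim}

\begin{proof}
Since $I_t$ meets $M$, we have $s_{I_t\succ M}=0$. If $1-e(t)\le\sigma/2$, then Lemma~\ref{lem:level}\ref{Gb} gives $g(t)\ge\sigma^2/320\ge\sigma^3/4$.

Assume instead that $1-e(t)>\sigma/2$, and let
\[
Z=r(t)-\tau e(t)=\big(r(t)-\plu(J_t)\big)+w(J_t).
\]
Then $g(t)\ge\Delta\ge\frac\sigma2Z$. By Proposition~\ref{prop:levels}, every voter with $\delta_v\le t$ chooses a member of $I_{t+\xi}$. Using $\tau\ge\sigma$, we get
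\[
q(I_{t+\xi})\ge1-r(t)-(1-\tau)=\tau(1-e(t))-Z\ge\frac{\sigma^2}2-Z.
\]
Lemma~\ref{lem:level}\ref{Ga} gives $g(t+\xi)\ge\frac\sigma2\big(\frac{\sigma^2}2-Z\big)$. Adding the two bounds cancels $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $R-L\ge2\cdot10^{-9}R$. Let $t_1=2\xi+R/2$.

\emph{Case 1: $e(t_1)\ge\sigma/2$.} Claim~\ref{cl:high} applies to every $t\in[\xi,\xi+R/2]$. Integrating over this interval counts each level at most twice, so $\int_\xi^\infty g(t)\,dt\ge\sigma^3R/16$. Voter $v$ chooses a candidate $j$ with $x_j\le\xi+\delta_v$, so \ref{P3} gives $\sum_{j\in M\setminus T}p_jx_j\le3\sigma\xi+R$. By \eqref{eq:total} and Claim~\ref{cl:low},
\[
R-L\ge\frac{\gamma\xi}2+\frac{\sigma^3R}{16}-\gamma(3\sigma\xi+R)\ge\Big(\frac{\sigma^3}{16}-\gamma\Big)R=1.25\cdot10^{-8}R.
\]

\emph{Case 2: $e(t_1)<\sigma/2$.} Let $j\in M$. By Lemma~\ref{lem:veto}, $s_{I_{t_1}\succ j}\le e(t_1)+\gamma\le\sigma$. Each of the remaining voters ranks $j$ weakly above some member of $I_{t_1}$, and so has $\delta_v\ge x_j-t_1$. Hence $[x_j-t_1]_+\le R/(1-\sigma)$. This gives
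\[
x_j\le2\xi+1.52R\qquad\text{and}\qquad\int_0^\infty s_{I_t\succ j}\,dt\le t_1+\sigma[x_j-t_1]_+\le2\xi+0.52R.
\]
If $\xi\le R/5$, the second bound yields $L\le0.92R$. If $\xi>R/5$, the first bound together with \eqref{eq:total}, Claim~\ref{cl:low}, and \ref{P3} yields
\[
R-L\ge\frac{\gamma\xi}2-3\sigma\gamma\,(2\xi+1.52R)=\gamma\,(0.44\xi-0.0456R)\ge0.04\gamma R=2\cdot10^{-9}R.
\]
In all cases, Proposition~\ref{prop:levels} bounds the distortion by $3-4\cdot10^{-9}$.
\end{proof}

\section{Shortlists Computed from the Weighted Tournament}

A \emph{tournament shortlist rule} draws $M$ from a distribution that depends only on $V$, $C$, and the weighted tournament. It then runs Random Dictatorship on $M$ with an independently chosen voter. We prove Theorems~\ref{thm:det} and~\ref{thm:rand} with one family of instances.

\subsection{Hiding the Optimal Candidate}

Arrange the candidates in disjoint sequences, which we call \emph{chains}. Give each candidate $j$ a rational \emph{weakness} $\theta_j\in[\frac12,1]$. For $i\ne j$, let
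\[
S(i,j)=\begin{cases}\theta_j&\text{if $j$ precedes $i$ in a chain,}\\ 1-\theta_i&\text{if $i$ precedes $j$ in a chain,}\\ 1/2&\text{if $i$ and $j$ are in different chains,}\end{cases}
\]
and let $S(i,i)=0$.

Fix a rational $\eta\in(0,1)$ and a positive integer $K$ with $(1-\eta)^K\le\eta$. Note that $K$ need not depend on the chains. For a shortlist $M$, let $B_i(M)$ be the $K$-th largest of the numbers $S(i,j)$ with $j\in M$, or the smallest of them if $|M|<K$. Let $\chi_i(M)=\theta_i$ if $i\in M$, and $\chi_i(M)=1$ otherwise.

\begin{lemma}\label{lem:hide}
Suppose that a tournament shortlist rule has distortion at most $1+2\lambda$. Then for every choice of chains and weaknesses, there is a distribution over shortlists such that every candidate $i$ satisfies
\[
\E_M[\chi_i(M)B_i(M)]-5\eta\le\lambda(\theta_i+2\eta).
\]
If the rule chooses its shortlist deterministically, this distribution is a point mass.
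\end{lemma}

\begin{proof}
For each $i$, we build an election and a metric in which $i$ is optimal. All of these elections will have the same tournament. We describe them as distributions over rankings. All probabilities are rational, so they can be realized on one finite voter set.

\emph{Base rankings.} Draw $\zeta$ uniformly from $[0,1]$, and call the voter \emph{near} if $\zeta<1-\theta_i$. Mark $i$ as \emph{up} if the voter is near, and mark $j\ne i$ as up if $\zeta>\theta_j$. Within each chain, rank the up candidates first, in chain order, followed by the others in reverse chain order. Rank the chains as blocks. Use a fixed order beginning with the chain of $i$ if $\zeta<\frac12$, and the reverse order otherwise.

Each $j$ is up with probability $1-\theta_j$, and it is ranked above a later member of its chain exactly when it is up. So these rankings have tournament $S$. Since all weaknesses are at least $\frac12$, near voters rank $i$ first.

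\emph{Promotion.} Let $\succ^*$ order the candidates $j$ by nonincreasing $S(i,j)$, with $i$ last. A \emph{main voter} draws a base ranking and then promotes each candidate independently with probability $\eta$. The promoted candidates move to the top, in the order $\succ^*$. Finally, if she is near, she moves $i$ back to first place. The electorate consists of:
\begin{itemize}
\item mass $1$ of main voters;
\item mass $\eta^2$ of voters whose ranking is the reverse of $\succ^*$;
\item mass $2\eta(1-\theta_i)$ of voters who rank $i$ last and the others uniformly at random;
\item mass $2\eta\theta_i$ of voters with uniformly random rankings.
\end{itemize}
The total mass is $(1+\eta)^2$.

For $j\ne k$, the \emph{margin} of $(j,k)$ is the mass preferring $j$ minus the mass preferring $k$. Before the final move, the main voters contribute $(1-\eta)^2(2S(j,k)-1)\pm\eta^2$, with the sign given by $\succ^*$. The second group cancels the term $\pm\eta^2$. The final move affects only the pairs containing $i$. It raises a near voter's expected contribution to $(i,k)$ from $(1-\eta)^2-\eta^2=1-2\eta$ to $1$, and the third group cancels this increase. Hence
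\[
s_{j\succ k}=\frac12+\Big(\frac{1-\eta}{1+\eta}\Big)^2\Big(S(j,k)-\frac12\Big)\ge S(j,k)-2\eta.
\]
This does not depend on $i$, so the rule uses the same distribution of $M$ for every $i$.

\emph{The metric.} We use a $(0,1,2,3)$-metric \cite{CR22}. A near voter has distance $0$ to $i$ and distance $2$ to every other candidate. Any other voter $v$ has distance $1$ to each $j\succeq_vi$ and distance $3$ to the rest. These distances agree with the rankings. They also satisfy $d(v,j)\le d(v,k)+d(u,k)+d(u,j)$ for all voters $u,v$ and candidates $j,k$. Indeed, $d(v,i)\le d(v,k)$, and for $j\ne i$ we have $d(v,j)\le d(v,i)+2$ and $d(u,k)+d(u,j)\ge2$. So they extend to a pseudometric by shortest paths. In it,
\[
\SC(i)=1-\frac{1-\theta_i}{(1+\eta)^2}\le\theta_i+2\eta\qquad\text{and}\qquad\SC(j)-\SC(i)=2s_{i\succ j}.
\]

\emph{The dictator's choice.} Fix $M$. Consider all main voters if $i\notin M$, and the main voters who are not near if $i\in M$. Their mass is $\chi_i(M)$. If $|M|\ge K$, then with probability at least $1-\eta$ such a voter promotes one of the first $K$ members of $M$ in the order $\succ^*$. In that case she chooses a candidate $j$ with $S(i,j)\ge B_i(M)$. If $|M|<K$, every choice has this property. Therefore
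\[
\sum_jp_js_{i\succ j}\ge\frac{1-\eta}{(1+\eta)^2}\,\chi_i(M)B_i(M)-2\eta\ge\chi_i(M)B_i(M)-5\eta.
\]
The distortion bound says that the expectation of the left side over $M$ is at most $\lambda\SC(i)$.
\end{proof}

\subsection{Deterministic Shortlists Have Distortion at Least 3}

We use a single chain whose weaknesses rise slowly. The first candidate that the rule leaves out becomes the optimum.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix a positive integer $H$. For $h=0,1,\dots,H-1$ in turn, append $K$ candidates of weakness $\frac12+\frac h{2H}$ to the chain. End it with one candidate of weakness $1$. Let $M$ be the shortlist from Lemma~\ref{lem:hide}. Let $i$ be the first candidate outside $M$, or the last candidate if $M=C$. In both cases $\chi_i(M)=1$.

If $\theta_i=\frac12$, then $i\notin M$ and $S(i,j)=\frac12$ for all $j\ne i$, so $B_i(M)=\theta_i$. Otherwise, the $K$ candidates of weakness $\theta_i-\frac1{2H}$ precede $i$ and belong to $M$, so $B_i(M)\ge\theta_i-\frac1{2H}$. Either way, Lemma~\ref{lem:hide} gives
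\[
\lambda\ge\frac{\theta_i-\frac1{2H}-5\eta}{\theta_i+2\eta}\ge1-\frac1H-14\eta.
\]
Letting $H\to\infty$ and $\eta\to0$ gives $\lambda\ge1$.
\end{proof}

\subsection{Random Shortlists Have Distortion Above 2.564}

A random shortlist can hedge by admitting the candidates up to a random weakness. We distribute the weaknesses so that all such cutoffs are equally bad.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $\theta$ have density $\frac1{2\theta^2(1-\theta)}$ on $[\frac12,\theta^*]$. The total mass is $\frac12\big(2-\frac1{\theta^*}+\ln\frac{\theta^*}{1-\theta^*}\big)=1$. Define $F(b,\theta)=b\theta$ if $\theta\le b$, and $F(b,\theta)=b$ otherwise. For every $b\in[\frac12,\theta^*]$,
\[
\E[F(b,\theta)]=b\Big(1-\int_{1/2}^b\frac{d\theta}{2\theta^2}\Big)=\frac12,\qquad\text{while}\qquad\E[\theta]=\frac12\ln\frac{\theta^*}{1-\theta^*}=\frac1{2\theta^*}.
\]
By approximating quantiles, choose a list of $H$ rational numbers in $[\frac12,\theta^*]$ whose uniform distribution satisfies both identities up to an error $\eta$, for all $b$ at once. Take $Q$ chains. Each consists of $Q$ consecutive \emph{periods}, and each period has $H$ candidates whose weaknesses are the numbers on the list.

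Fix any shortlist $M$. Let $b_i$ be the $K$-th largest weakness among the members of $M$ that precede $i$ in its chain, or $\frac12$ if there are fewer than $K$ of them. We make three observations.

First, $B_i(M)\ge b_i$ for all but a $K/Q$ fraction of the candidates $i$. This is clear if $K$ members of $M$ precede $i$. Otherwise $b_i=\frac12$, and the inequality holds if $M$ has at least $K$ members outside the chain of $i$, or no members inside it. So it can fail only if $M$ meets at most $K$ chains and $i$ lies in one of them.

Second, at most a $K/Q$ fraction of the candidates have both $i\in M$ and $\theta_i>b_i$. Such an $i$ is among the first $K$ members of $M$ of its weakness in its chain. Each chain thus has at most $KH$ of them among its $QH$ candidates. Outside these two exceptional sets, $\chi_i(M)B_i(M)\ge F(b_i,\theta_i)$.

Third, $b_i$ is nondecreasing along each chain and takes at most $H+1$ values. It is therefore constant on all but at most $H$ periods of each chain. On a period where it is constant, $F(b_i,\theta_i)$ has average at least $\frac12-\eta$.

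Since $0\le F\le1$, the average of $\chi_i(M)B_i(M)$ over all $i$ is at least $\frac12-\eta-\frac{2K+H}Q$. This holds for every $M$. Averaging Lemma~\ref{lem:hide} over $i$ now gives
\[
\frac12-6\eta-\frac{2K+H}Q\le\lambda\Big(\frac1{2\theta^*}+3\eta\Big).
\]
Letting $Q\to\infty$ and then $\eta\to0$ gives $\lambda\ge\theta^*$.
\end{proof}

\section{Discussion}

Deciding who is on the ballot is enough to take Random Dictatorship below distortion $3$, but a deterministic decision must use more than the weighted tournament. Three questions remain.

\begin{itemize}
\item What is the best distortion of a deterministic shortlist? It is at least $\sqrt5\approx2.236$, so shortlists cannot match unrestricted lotteries. To see this, take two candidates, where a fraction $\alpha\le\frac12$ of the voters prefers $b$ to $a$. Put one camp of voters at its candidate and the other at the midpoint. One such placement gives the shortlist $\{a\}$ distortion $1+\frac{2\alpha}{1-\alpha}$. The other gives both remaining shortlists distortion at least $3-2\alpha$. Both values tend to $\sqrt5$ as $\alpha\to\frac{3-\sqrt5}2$. The gap to Theorem~\ref{thm:main} is wide.
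\item Can a shortlist of bounded size beat $3$? Our proof needs the survivors of the veto to keep most of the vote away from the readmitted candidates, and there may be many survivors.
\item The best distortion of a tournament shortlist rule lies between $2.564$ and the bound $2.753$ of \cite{CRWW24}. Our instances have no cycles of strict majorities. Can such cycles raise the lower bound?
\end{itemize}

\begin{thebibliography}{CLRVW25}
\small

\bibitem[ABE+18]{ABEPS18} E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem[AP17]{AP17} E.~Anshelevich and J.~Postl. Randomized social choice functions under metric preferences. \emph{Journal of Artificial Intelligence Research}, 58:797--827, 2017.

\bibitem[CFH+26]{CFH26} Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

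\bibitem[CGRW26]{CGRW26} Z.~Cai, D.~D.~Gao, P.~Ramakrishnan, and K.~Wang. Distortion of metric voting with bounded randomness. In \emph{EC}, 2026. arXiv:2602.08871.

\bibitem[CLR+25]{CLRVW25} M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang. Six candidates suffice to win a voter majority. In \emph{STOC}, pages 1590--1601, 2025.

\bibitem[CR22]{CR22} M.~Charikar and P.~Ramakrishnan. Metric distortion bounds for randomized social choice. In \emph{SODA}, pages 2986--3004, 2022.

\bibitem[CRWW24]{CRWW24} M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu. Breaking the metric voting distortion barrier. \emph{Journal of the ACM}, 71(6), 2024. arXiv:2306.17838.

\bibitem[FFG16]{FFG16} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{EC}, 2016.

\bibitem[Fra26]{Fra26} F.~Frank. An improved bound for the randomized metric distortion problem. arXiv:2608.17863, 2026.

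\bibitem[GHS20]{GHS20} V.~Gkatzelis, D.~Halpern, and N.~Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, pages 1427--1438, 2020.

\bibitem[GKM17]{GKM17} A.~Goel, A.~K.~Krishnaswamy, and K.~Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. In \emph{EC}, 2017.

\bibitem[JP26]{JP26} J.~Jia and B.~Peng. Robust lottery compression for metric voting: A transfer principle for bounded randomness. arXiv:2608.26854, 2026.

\bibitem[KK22]{KK22} F.~E.~Kizilkaya and D.~Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, pages 349--355, 2022.

\bibitem[KK23]{KK23} F.~E.~Kizilkaya and D.~Kempe. Generalized veto core and a practical voting rule with optimal metric distortion. In \emph{EC}, pages 913--936, 2023.

\bibitem[Pet26]{Pet26} J.~Peters. Two observations on metric distortion and Condorcet winning sets. arXiv:2606.14144, 2026.

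\bibitem[Sha26]{Sha26} N.~Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.

\bibitem[SS26]{SS26} M.~Seddighin and S.~Seddighin. Beating metric distortion 3 by randomizing over two candidates. arXiv:2611.39974, 2026.

\bibitem[Ye26]{Ye26} Q.~Ye. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202, 2026.

\end{thebibliography}

\end{document}
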